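# One-Round Distributed Focused Model Averaging: A $\log^3 M$ Communication Threshold for Nested Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how much each machine must transmit, in one round, for distributed focused model averaging to have the limit law of its pooled-data counterpart. We consider a linear focus parameter in a heteroscedastic linear regression with $d$ covariates, $M$ candidate models, local misspecification parameter $\delta$, and $K$ machines holding $n$ observations each. We assume finite moments, a known lower bound on the design eigenvalues, $\|\delta\|^2=O(d)$ and $d(d+M)=o(n)$. Our estimator then reproduces the limit law and the mean squared error of the pooled estimator for every $K$. For nested candidates and $\|\delta\|^2=O(K)$, each machine uses a shared random seed and sends one real number plus $O(B)$ bits on average, where $B/\log^3M\to\infty$. This condition is sharp. In a Gaussian design where $M$ diverges and $K$ is at least a fixed power of $M$, no one-round protocol attains the limit law uniformly in $\delta$ without it. With a small multiple of $\log^3M$ bits, no estimator attains even the limiting risk. For some non-nested families and $K\ge M^5$, at least order $M$ bits are needed.

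*Key words and phrases:* Communication complexity; Distributed focused frequentist model averaging; Local misspecification; Sketching.

## 1. Introduction

When a regression contains covariates of doubtful relevance, the best trade-off between bias and variance depends on what is being estimated. The focused information criterion of Claeskens and Hjort (2003) therefore selects a model for a given focus parameter. Frequentist model averaging (Hjort and Claeskens, 2003) combines the candidate estimators instead. Liu (2015) chose the weights by minimizing a plug-in estimate of the asymptotic mean squared error, and found the non-normal limit law of the resulting estimator. Charkhi et al. (2016) showed that such weights need not be unique, and Yin (2026) reduced the computational cost of focused averaging.

When the data are spread over many machines, communication becomes a further cost. One-shot methods average local fits (Zhang et al., 2013; Dobriban and Sheng, 2021), while iterative methods exchange gradients over several rounds (Shamir et al., 2014; Jordan et al., 2019). Zhang et al. (2023) and Xia et al. (2025) adapted these methods to Mallows model averaging.

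The closest work is Zhang, Chen and Xing (in press), cited below as ZCX. They introduced distributed focused frequentist model averaging (DFFMA). Their main result, Theorem 6, shows that the DFFMA estimator has Liu's limit law and bounds its mean squared error. It has three limitations:

1. The dimensions $d$ and $M$ are fixed. The hypothesis of the theorem is verified for $K=o(n)$ in the one-shot case and $K=o(n^4)$ in the iterative case.
2. The bound on the mean squared error carries a factor $M$.
3. Every machine transmits a coefficient vector for every candidate. For a full nested sequence, this is of order $M^2$ real numbers per round.

ZCX raise the third point in their conclusion and suggest discarding candidates in advance. Sending only the estimates of the focus would still take $M$ numbers, and sending sufficient statistics would take order $d^2$.

We show that nested candidates need not be discarded. Firstly, for a linear focus and under Assumptions 1 to 3 below, we prove a finite-sample version of their Theorem 6 for a modified one-shot estimator. It holds for every $K$, allows $d(d+M)=o(n)$, and identifies the mean squared error up to a vanishing term. Secondly, for nested candidates and $\|\delta\|^2=O(K)$, the message is one real number plus $O(B)$ expected bits, for any $B$ with $B/\log^3M\to\infty$. Thirdly, in a Gaussian design with $K$ at least a power of $M$, this condition is necessary for all one-round protocols. Fourthly, nestedness cannot be dropped. We know of no earlier communication lower bound for focused model averaging.

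Several ingredients are borrowed. Dyadic decompositions of partial sums are standard in streaming (Gilbert et al., 2002) and in differential privacy (Dwork et al., 2010; Chan et al., 2011). Bairaktari et al. (2026) proved that the resulting $\log^{3/2}$ maximum error is optimal under privacy. Our exponent is the analogue of theirs, but our constraint is different and only one scalar has to be estimated. The sign sketch comes from Alon et al. (1999), stochastic rounding with variable-length codes from Suresh et al. (2017), and the use of the server's data as side information from Mayekar et al. (2021).

Our lower bound builds on the Fisher information trace bound of Barnes et al. (2020); see Braverman et al. (2016) and Szabó et al. (2023) for related bounds. It compares two mixtures, as Lepski et al. (1999) do for non-smooth functionals. It also uses analytic continuation, as Polyanskiy et al. (2017) do for population recovery.

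Section 2 presents the model and the compressed estimators. Section 3 treats the averaging estimator, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the *Supplementary material* that follows it.

## 2. Model framework and distributed estimation for candidate models

### 2.1 The statistical model

The $N=Kn$ observations are independent and identically distributed, with
$$y_i=h_i^{\mathrm T}\theta_0+\varepsilon_i,\qquad E(\varepsilon_i\mid h_i)=0,\qquad \theta_0=(\beta_0^{\mathrm T},\delta^{\mathrm T}/\sqrt N)^{\mathrm T}.$$
The vector $h_i\in\mathbb R^d$ consists of $p$ core covariates and $q$ auxiliary covariates. The focus parameter is $\mu_0=a^{\mathrm T}\theta_0$ for a known vector $a$. Machine $k$ holds the $n\times d$ design $H_k$ and the response vector $y_k$. Machine 1 is the central machine.

There are $M\ge2$ distinct candidate models. Each contains the core covariates, and model $M$ is the full model. Let $S_m$ be the matrix whose columns are the coordinate vectors used by model $m$. Put
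$$Q=E(h_ih_i^{\mathrm T}),\qquad \Omega=E(\varepsilon_i^2h_ih_i^{\mathrm T}),\qquad P_m=S_m(S_m^{\mathrm T}QS_m)^{-1}S_m^{\mathrm T}.$$
With $\bar\delta=(0^{\mathrm T},\delta^{\mathrm T})^{\mathrm T}\in\mathbb R^d$, define
$$v_m=P_ma,\qquad r_m=(I-P_mQ)\bar\delta,\qquad T_m(\zeta)=v_m^{\mathrm T}\zeta-a^{\mathrm T}r_m .$$
For $\zeta\sim\mathcal N(0,\Omega)$, the variable $T_m(\zeta)$ is the usual limit of the normalized estimation error in model $m$.

Partition the first $M-1$ models into $\chi$ chains under inclusion. Nested candidates have $\chi=1$, and $\chi=M-1$ is always possible. Write $L=\lceil\log_2M\rceil$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Distributed estimators of the focus parameter

The procedure uses an integer $B$ and a known number $\lambda>0$ with $Q\succeq\lambda I$.

*Local fits.* Let $\hat Q_k=H_k^{\mathrm T}H_k/n$ and $G_k=1\{\hat Q_k\succeq\lambda I/2\}$. If $G_k=1$, define $\hat P_{k,m}$ as $P_m$ with $\hat Q_k$ in place of $Q$. Otherwise put $\hat P_{k,m}=0$. The local estimates are
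$$\tilde\mu_{k,m}=a^{\mathrm T}\hat P_{k,m}H_k^{\mathrm T}y_k/n .$$

*Dyadic differences.* List each chain in decreasing order as $m_1,\dots,m_J$, and put $m_0=M$. For each interval $(i2^j,(i+1)2^j]\subseteq(0,J]$, with integers $i,j\ge0$, compute
$$\sqrt n\,\big(\tilde\mu_{k,m_{(i+1)2^j}}-\tilde\mu_{k,m_{i2^j}}\big).$$
Stack these numbers over all chains into a vector $D_k$, which has at most $2M$ entries. By binary expansion, there are known zero-one vectors $c_m$, each with at most $L$ ones, such that
$$\sqrt n(\tilde\mu_{k,m}-\tilde\mu_{k,M})=c_m^{\mathrm T}D_k .$$

*Messages.* A shared seed supplies independent vectors $\sigma_{kj}$ of independent uniform signs, and independent variables $U_{kj}$ uniform on $[0,1]$. Machine $k\ge2$ sends the real number $\tilde\mu_{k,M}$, the bit $G_k$, and the integers
$$I_{kj}=\big\lfloor\sigma_{kj}^{\mathrm T}D_k/\sqrt{\chi L}+U_{kj}\big\rfloor,\qquad j=1,\dots,B.$$
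An integer $I$ is sent in a prefix-free code of length $O(\log(2+I^2))$ (Elias, 1975).

*Aggregation.* The central machine sets $\hat D_1=D_1$ and, for $k\ge2$,
$$\hat D_k=D_1+\frac1B\sum_{j=1}^B\sigma_{kj}\big(\sqrt{\chi L}\,I_{kj}-\sigma_{kj}^{\mathrm T}D_1\big).$$
Let $K_+=\sum_kG_k$. If $K_+\ge K/2$, it computes
$$\hat\mu_m=\frac1{K_+}\sum_{k=1}^K\big(\tilde\mu_{k,M}+n^{-1/2}c_m^{\mathrm T}\hat D_k\big).$$
Otherwise it sets every $\hat\mu_m$ to zero.

### 2.3 Theoretical properties

The dimensions, the candidates and the law of the data may all change with $N$.

**Assumption 1.** *$\|a\|\le \kappa_1$, $\|\beta_0\|_\infty\le \kappa_1$ and $\|\delta\|^2\le \kappa_1d$.*

**Assumption 2.** *$Q\succeq\lambda I$.*

**Assumption 3.** *$\|\Omega\|\le \kappa_2$, and for every $v\in\mathbb R^d$,*
$$E(v^{\mathrm T}h_i)^8\le \kappa_2\|v\|^8,\qquad E(\varepsilon_iv^{\mathrm T}h_i)^4\le \kappa_2(v^{\mathrm T}\Omega v)^2 .$$

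For a fixed focus and a fixed law of $(h_i,\varepsilon_i)$, these follow from the assumptions of ZCX, which require twice as many moments. Unlike their procedure, ours must be given $\lambda$. Define
$$\rho=\frac{\chi L^3}{B}+\frac{d(d+M)}{n}.$$

**Theorem 1.** *Under Assumptions 1 to 3, there are constants $c,C>0$, depending only on $(\kappa_1,\kappa_2,\lambda)$, such that the following holds whenever $\rho\le c$, for every $K\ge1$. On an extension of the probability space there is $\zeta\sim\mathcal N(0,\Omega)$ with*
$$E\max_{m\le M}\big\{\sqrt N(\hat\mu_m-\mu_0)-T_m(\zeta)\big\}^2\le C\rho .$$
*Besides $\tilde\mu_{k,M}$, each machine sends at most $CB\log(2+\|\delta\|^2/K)$ bits in expectation.*

No restriction on $K$ is needed, because the local noise is conditionally centered and the omitted coefficients are of order $N^{-1/2}$.

## 3. The DFFMA estimator

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$. Put
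$$b_m=T_m(\zeta)-T_M(\zeta),\qquad V_{ml}=v_m^{\mathrm T}\Omega v_l,\qquad \Phi^*=bb^{\mathrm T}+V .$$
Let $w^*$ minimize $w^{\mathrm T}\Phi^*w$ over $\mathcal W$, and define
$$\Lambda=\sum_mw_m^*T_m(\zeta)=v_M^{\mathrm T}\zeta+b^{\mathrm T}w^* .$$
In the notation of ZCX, $b_m=a^{\mathrm T}\mathbf C_{(m)}\zeta_\delta$. Thus $\Phi^*$, $w^*$ and $\Lambda$ are the limits in their Theorem 6. Lemma 1 below shows that $\Lambda$ does not depend on the choice of minimizer.

Let $\hat\Omega_1=n^{-1}\sum_i\hat\varepsilon_i^2h_ih_i^{\mathrm T}$ be computed from the full-model residuals on machine 1. Put
$$\hat b_m=\sqrt N(\hat\mu_m-\hat\mu_M),\qquad \hat V_{ml}=a^{\mathrm T}\hat P_{1,m}\hat\Omega_1\hat P_{1,l}a,\qquad\hat\Phi=\hat b\hat b^{\mathrm T}+\hat V .$$
Our estimator is $\hat\mu=\sum_m\hat w_m\hat\mu_m$, where $\hat w$ minimizes $w^{\mathrm T}\hat\Phi w$ over $\mathcal W$. All minimizers are chosen measurably.

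Let $\hat\mu_{\rm pool}$ be the same estimator computed with all $N$ observations on one machine. Whenever the pooled Gram matrix passes the eigenvalue check, it is the whole-data plug-in averaging estimator that ZCX use as their benchmark.

**Theorem 2.** *Under the conditions of Theorem 1, with the same $\zeta$ and for every $K\ge1$,*
$$E\big\{\sqrt N(\hat\mu-\mu_0)-\Lambda\big\}^2+N\,E(\hat\mu-\hat\mu_{\rm pool})^2\le C\rho^{1/2},\tag{3.1}$$
$$E\sup_{w\in\mathcal W}\big\{(w^{\mathrm T}\hat\Phi w)^{1/2}-(w^{\mathrm T}\Phi^*w)^{1/2}\big\}^2+E(\hat w-w^*)^{\mathrm T}\Phi^*(\hat w-w^*)\le C\rho^{1/2}.\tag{3.2}$$
*Moreover, $E\Lambda^2\le C$ and*
$$\big|N\,E(\hat\mu-\mu_0)^2-E\Lambda^2\big|\le C\rho^{1/4}.\tag{3.3}$$

Each conclusion of Theorem 6 of ZCX has a counterpart here. The limit law follows from (3.1), and (3.2) covers the criterion and the weights. The weights are compared in the seminorm given by $\Phi^*$ because $w^*$ need not be unique. Finally, (3.3) replaces their bound with the factor $M$ by the limiting risk itself.

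Nonlinear foci of the form $\mu(\theta)=g(A^{\mathrm T}\theta)$ can be handled as well. Run Section 2.2 once for each column of $A$. This gives a vector $\hat\vartheta$ of full-model estimates and difference vectors $\hat b^{(1)},\hat b^{(2)},\dots$. Put $\hat b=\sum_i\partial_ig(\hat\vartheta)\hat b^{(i)}$, compute $\hat V$ with $A\nabla g(\hat\vartheta)$ in place of $a$, and set $\hat\mu=g(\hat\vartheta)+\hat b^{\mathrm T}\hat w/\sqrt N$.

**Corollary 1.** *Let $A$ have a fixed number of columns. Suppose that Assumptions 1 to 3 hold with each column as $a$, and that $\rho\to0$. Let $A^{\mathrm T}\theta_0$ stay in a fixed compact subset of an open set on which $g$ is continuously differentiable. If $d$ is unbounded, let $\nabla g$ also be Lipschitz there. Then*
$$\sqrt N\{\hat\mu-\mu(\theta_0)\}-\Lambda\to0$$
*in probability, where $\Lambda$ is defined with $a=A\nabla g(A^{\mathrm T}\theta_0)$.*

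With fixed $d$ and $A=I$, this gives the limit law of ZCX for every smooth focus that they consider, with no condition on $K$.

## 4. Communication lower bounds

In a *one-round protocol*, all machines share a random seed that is independent of the data. Machine $k\ge2$ sends its local full-model least squares estimate of $\mu_0$ free of charge. It also sends one word of a prefix-free binary code, which may be any function of its data and the seed. The estimator $\hat\mu$ may be any function of the messages, the seed and the data on machine 1. Private randomness can be included in the seed.

We work over the parameter set
$$\Theta=\{\delta:\|\delta\|_\infty\le1,\ \|\delta\|^2\le K\}.$$
The *cost* of a protocol is the expected word length, averaged over the machines $k\ge2$ and maximized over $\Theta$. The procedure of Section 3 is a one-round protocol, and under the conditions of Theorem 1 its cost is $O(B)$.

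The *Gaussian design* has $p=1$, $\beta_0=0$, $h_i\sim\mathcal N(0,I_d)$, independent errors $\varepsilon_i\sim\mathcal N(0,1)$, and $n\ge d$. Its focus is $a=(0,q^{-1/2},\dots,q^{-1/2})^{\mathrm T}$. It satisfies Assumptions 1 to 3 on $\Theta$, with absolute constants.

The *nested family* has $M=q+1$ models, and model $m$ contains the first $m-1$ auxiliary covariates. Let $d_{\rm BL}(X,Y)$ be the supremum of $|Ef(X)-Ef(Y)|$ over 1-Lipschitz functions with $|f|\le1$.

**Theorem 3.** *Consider the Gaussian design with the nested family.*

*(a) For every $C_0$ there are $c>0$ and $M_0$ such that, if $\min(M,K)\ge M_0$, every one-round protocol of cost at most $C_0\log^3\min(M,K)$ satisfies*
$$\sup_{\delta\in\Theta}d_{\rm BL}\big(\sqrt N(\hat\mu-\mu_0),\Lambda\big)\ge c .$$

*(b) There are absolute constants $c>0$ and $M_0$ such that, if $\min(M,K)\ge M_0$, every one-round protocol of cost at most $c\log^3\min(M,K)$ satisfies*
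$$\sup_{\delta\in\Theta}\big\{N\,E(\hat\mu-\mu_0)^2-E\Lambda^2\big\}\ge c .\tag{4.1}$$

Part (b) does not ask the estimator to imitate model averaging. It says that no estimator with such short messages is as accurate at every $\delta$. Part (a) and Theorems 1 and 2 together give the threshold.

**Corollary 2.** *In the setting of Theorem 3, let $M\to\infty$, $M^2=o(n)$ and $K\ge M^\epsilon$ for a fixed $\epsilon>0$. There are one-round protocols of cost at most $B_N$ with*
$$\sup_{\delta\in\Theta}d_{\rm BL}\big(\sqrt N(\hat\mu-\mu_0),\Lambda\big)\to0$$
*if and only if $B_N/\log^3M\to\infty$.*

The next theorem shows that the factor $\chi$ in $\rho$ is needed in general, up to logarithms.

**Theorem 4.** *There are absolute constants $c,C,M_0>0$ with the following property. For every $M\ge M_0$, there are $q\le CM^3$ and a family of $M$ candidates in the Gaussian design such that, if $K\ge M^5$, every one-round protocol of cost at most $cM$ satisfies (4.1).*

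## 5. Concluding remarks

Under our assumptions, focused averaging over nested models keeps its pooled behavior with messages of polylogarithmic length. The exponent 3 is optimal in one round when $K$ is at least a power of $M$. We do not know the threshold when $K$ grows more slowly than every power of $M$, nor whether further rounds reduce it. We also do not claim that the condition $d(d+M)=o(n)$ or the powers of $\rho$ in Theorem 2 are optimal.

## Supplementary material

### S1. Proof of Theorem 1

In S1 and S2, constants depend only on $(\kappa_1,\kappa_2,\lambda)$.

**Step 1: moments.** With sums taken over machine $k$, put
$$\Delta_k=\hat Q_k-Q,\qquad \zeta_k=n^{-1/2}\sum_i\varepsilon_ih_i,\qquad\tilde\Omega_k=n^{-1}\sum_i\varepsilon_i^2h_ih_i^{\mathrm T}.$$
The assumptions bound $\|Q\|$, $\|P_m\|$, $\|\hat P_{k,m}\|$ and $\|v_m\|$ by $C$. They also give $\|r_m\|^2+\mu_0^2\le Cd$, $E\|h_i\|^8\le Cd^4$ and $E\|\varepsilon_ih_i\|^4\le Cd^2$.

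Independent, identically distributed, centered vectors satisfy $E\|n^{-1/2}\sum_iX_i\|^4\le3E\|X_1\|^4$. Hence, for unit vectors $v,v'$,
$$\begin{gathered}E(v^{\mathrm T}\Delta_kv')^2\le C/n,\qquad E\|\Delta_kv\|^4\le Cd^2/n^2,\qquad E\|\zeta_k\|^4\le Cd^2,\\ E\|\Delta_k\|_F^2+E\|\tilde\Omega_k-\Omega\|_F^2\le Cd^2/n .\end{gathered}\tag{S.1}$$
In particular, $E\|\tilde\Omega_k\|^2\le C$.

We use Theorem 3.1 of Oliveira (2013). If $\kappa>1$ and $\{E(v^{\mathrm T}h_i)^4\}^{1/2}\le\kappa\,v^{\mathrm T}Qv$ for all $v$, then
$$\hat Q_k\succeq\big\{1-7\kappa\sqrt{(d+2t)/n}\big\}Q$$
with probability at least $1-2e^{-t}$. Since $d/n\le\rho$ is small, it follows that $p_0=P(G_k=0)\le2e^{-cn}$.

**Step 2: local expansion.** Write $\hat P=\hat P_{k,m}$ and suppose that $G_k=1$. The matrix $\hat P\hat Q_k-I$ annihilates the range of $S_m$, which contains $\sqrt N\theta_0-r_m$. Also $S_m^{\mathrm T}Qr_m=0$. Therefore
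$$\sqrt n(\tilde\mu_{k,m}-\mu_0)=-K^{-1/2}a^{\mathrm T}r_m+a^{\mathrm T}\hat P(\zeta_k+K^{-1/2}\Delta_kr_m).$$
Define
$$T_{k,m}=v_m^{\mathrm T}\zeta_k-K^{-1/2}a^{\mathrm T}r_m,\qquad R_{k,m}=G_k\sqrt n(\tilde\mu_{k,m}-\mu_0)-T_{k,m}.$$
When $G_k=1$ we have $\hat P=P_m-P_m\Delta_k\hat P$. So, for either value of $G_k$,
$$R_{k,m}=-v_m^{\mathrm T}\Delta_k\hat P\zeta_k+K^{-1/2}\big(G_kv_m^{\mathrm T}\Delta_kr_m-v_m^{\mathrm T}\Delta_k\hat P\Delta_kr_m\big)-(1-G_k)T_{k,m}.$$

We bound the three terms separately.

- The first is centered given $H_k$. Its second moment is at most $CE(\|\Delta_kv_m\|^2\|\tilde\Omega_k\|)\le Cd/n$.
- By (S.1), the second has second moment at most $CK^{-1}(d/n+d^3/n^2)\le Cd/(Kn)$.
- The third has second moment at most $Cp_0^{1/2}d$, and its mean is $p_0K^{-1/2}a^{\mathrm T}r_m$.

Thus
$$ER_{k,m}^2\le Cd/n,\qquad (ER_{k,m})^2\le Cd/(Kn).\tag{S.2}$$
By independence, $R_m=K^{-1/2}\sum_kR_{k,m}$ satisfies $ER_m^2\le Cd/n$.

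**Step 3: averaging.** Let $\zeta^N=K^{-1/2}\sum_k\zeta_k$, and let $\mathcal E=\{K_+\ge K/2\}$. Let $\bar\mu_m$ be $\hat\mu_m$ computed with $D_k$ in place of $\hat D_k$. On $\mathcal E$,
$$\sqrt N(\bar\mu_m-\mu_0)=(K/K_+)\{T_m(\zeta^N)+R_m\}.$$
Put $\bar p=1-K_+/K$, which lies in $[0,1]$ and has mean $p_0$. Then
$$\big|\sqrt N(\bar\mu_m-\mu_0)-T_m(\zeta^N)\big|\le2|R_m|+2\bar p\,|T_m(\zeta^N)|+\sqrt N|\mu_0|1_{\mathcal E^c}.$$
We have $E\max_mT_m(\zeta^N)^4\le Cd^2$ and
$$NP(\mathcal E^c)\le nK(4p_0)^{K/2}\le Cnp_0^{1/2}.$$
Bounding $\max_mR_m^2$ by the sum over $m$ gives
$$E\max_m\big\{\sqrt N(\bar\mu_m-\mu_0)-T_m(\zeta^N)\big\}^2\le CMd/n .\tag{S.3}$$

**Step 4: compression.** The entry of $D_k$ that belongs to a pair of models $(m,m')$ equals
$$(v_{m'}-v_m)^{\mathrm T}(\zeta_k+K^{-1/2}Q\bar\delta)+R_{k,m'}-R_{k,m}.$$
The vector $Q^{1/2}v_m$ is the orthogonal projection of $Q^{1/2}v_M$ onto the range of $Q^{1/2}S_m$. Along a chain, the increments of these projections over disjoint intervals are orthogonal. Each of the at most $\chi L$ pairs of a chain and a dyadic level therefore contributes at most $C$ to $\sum\|v_{m'}-v_m\|^2$. With (S.2) and $Md\le n$, this gives
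$$E\|D_k-D_1\|^2\le C\chi L,\qquad E\|D_k\|^2\le C\chi L(1+\|\delta\|^2/K).\tag{S.4}$$
The second bound yields $EI_{kj}^2\le C(1+\|\delta\|^2/K)$. Jensen's inequality then proves the stated message length.

Now condition on the data. The rounding error $e_{kj}=I_{kj}-\sigma_{kj}^{\mathrm T}D_k/\sqrt{\chi L}$ is bounded by 1 and is centered given $\sigma_{kj}$. For $k\ge2$ we have $c_m^{\mathrm T}(\hat D_k-D_k)=B^{-1}\sum_jY_{kjm}$, where
$$Y_{kjm}=(c_m^{\mathrm T}\sigma_{kj})\big\{\sigma_{kj}^{\mathrm T}(D_k-D_1)+\sqrt{\chi L}\,e_{kj}\big\}-c_m^{\mathrm T}(D_k-D_1).$$
For fixed $m$, these variables are independent and centered. Each is a centered product of two sub-Gaussian variables. Its sub-exponential norm is thus at most $C\sqrt L\,u_k$, where $u_k=\|D_k-D_1\|+\sqrt{\chi L}$.

Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$P\Big(\Big|\sum_{k,j}Y_{kjm}\Big|>t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{BL\sum_ku_k^2},\frac{t}{\sqrt L\max_ku_k}\Big)\Big\}.$$
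Take a union bound over $m$, integrate, and use $B\ge L$. The conditional mean of $\max_m(\sum_{k,j}Y_{kjm})^2$ is then at most $CBL^2\sum_ku_k^2$. By (S.4),
$$N\,E\max_m(\hat\mu_m-\bar\mu_m)^2\le\frac4{KB^2}\cdot CBL^2\cdot K\chi L\le\frac{C\chi L^3}{B}.\tag{S.5}$$

**Step 5: Gaussian coupling.** Theorem 1 of Bonis (2020) concerns independent, identically distributed, centered, isotropic vectors $X_i\in\mathbb R^d$ with finite fourth moments. It bounds the quadratic Wasserstein distance between $N^{-1/2}\sum_iX_i$ and the standard normal law by
$$14\,d^{1/4}\big\|E(\|X_1\|^2X_1X_1^{\mathrm T})\big\|_F^{1/2}/\sqrt N .$$
Apply it to $\Omega^{-1/2}\varepsilon_ih_i$ on the range of $\Omega$. By Assumption 3, the matrix in the bound has spectral norm at most $\kappa_2d$. So $\zeta$ can be constructed from $\zeta^N$ and additional randomness, with $E\|\zeta^N-\zeta\|^2\le Cd^2/N$. Since $\|v_m\|\le C$, this bound, (S.3) and (S.5) prove the theorem. ∎

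### S2. Proofs of Theorem 2 and Corollary 1

**Lemma 1.** *Let $\Phi=bb^{\mathrm T}+V$ and $\Phi'=b'b'^{\mathrm T}+V'$, where $V,V'\succeq0$ and $b_M=0$. Let $w$ and $w'$ minimize the corresponding quadratic forms over $\mathcal W$. Put*
$$s=b^{\mathrm T}w,\qquad s'=b'^{\mathrm T}w',\qquad e_1=\|b-b'\|_\infty,\qquad e_2=\max_{m,l}|V_{ml}-V'_{ml}|.$$
*Then $s^2\le V_{MM}$ and, for an absolute constant $C$,*
$$(s-s')^2+(w-w')^{\mathrm T}\Phi(w-w')\le C\big(e_1V_{MM}^{1/2}+e_1^2+e_2\big).$$

*Proof.* Comparison with the full model gives $s^2\le\Phi_{MM}=V_{MM}$. Add the optimality conditions $(w'-w)^{\mathrm T}\Phi w\ge0$ and $(w-w')^{\mathrm T}\Phi'w'\ge0$ to obtain
$$(s-s')^2+(w-w')^{\mathrm T}V(w-w')\le e_1(|s|+|s'|)+2e_2 .$$
It remains to use
$$|s|+|s'|\le2V_{MM}^{1/2}+|s-s'|,\qquad 2e_1|s-s'|\le e_1^2+(s-s')^2,$$
together with $|b^{\mathrm T}(w-w')|\le|s-s'|+e_1$. ∎

**Lemma 2.** *Under the conditions of Theorem 1,*
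$$E\max_{m,l}\|\hat P_{1,m}\hat\Omega_1\hat P_{1,l}-P_m\Omega P_l\|\le Cd/\sqrt n .$$

*Proof.* The event $G_1=0$ contributes at most $Cp_0$. On $G_1=1$, the maximum is at most $C(\|\Delta_1\|+\|\hat\Omega_1-\Omega\|)$. The residuals are $\varepsilon_i-h_i^{\mathrm T}e$, where $e=n^{-1/2}\hat P_{1,M}\zeta_1$ and $E\|e\|^4\le Cd^2/n^2$. Put
$$\Gamma=\frac1n\sum_i(h_i^{\mathrm T}e)^2h_ih_i^{\mathrm T}\preceq\|e\|^2\cdot\frac1n\sum_i\|h_i\|^2h_ih_i^{\mathrm T}.$$
The last average has a mean of spectral norm at most $Cd$. Its mean squared Frobenius deviation is at most $Cd^4/n\le Cd^2$. Hence $E\|\Gamma\|\le Cd^2/n$. The Cauchy–Schwarz inequality gives
$$\|\hat\Omega_1-\tilde\Omega_1\|\le2(\|\tilde\Omega_1\|\|\Gamma\|)^{1/2}+\|\Gamma\|,$$
and (S.1) completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 1 to $(b,V)$ and $(\hat b,\hat V)$. Theorem 1 gives $Ee_1^2\le C\rho$, and Lemma 2 gives $Ee_2\le C\rho^{1/2}$. Also
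$$\sqrt N(\hat\mu-\mu_0)-\Lambda=\big\{\sqrt N(\hat\mu_M-\mu_0)-T_M(\zeta)\big\}+\big(\hat b^{\mathrm T}\hat w-b^{\mathrm T}w^*\big).$$
This bounds the first term of (3.1) and the second term of (3.2). The difference of square roots in (3.2) is at most $e_1+e_2^{1/2}$ in absolute value.

The pooled estimator is the case of one machine with $N$ observations. It has the same $\zeta^N$, so it satisfies the same bound with the same $\Lambda$. This completes (3.1).

Finally, $|\Lambda|\le|v_M^{\mathrm T}\zeta|+V_{MM}^{1/2}$ gives $E\Lambda^2\le C$. Then (3.3) follows from (3.1). ∎

*Proof of Corollary 1.* Apply Theorem 1 to each column, with the same $\zeta$. Then $\hat\vartheta-A^{\mathrm T}\theta_0=O_p(N^{-1/2})$, and under either hypothesis on $g$,
$$\sqrt d\,\|\nabla g(\hat\vartheta)-\nabla g(A^{\mathrm T}\theta_0)\|=o_p(1).$$
The vector $b$ is linear in $a$, and $\|b\|_\infty=O_p(\sqrt d)$ for each column. Hence $e_1=o_p(1)$, and Lemma 2 gives $e_2=o_p(1)$. Lemma 1 and the delta method for $g(\hat\vartheta)$ finish the proof. ∎

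### S3. Priors that short messages cannot distinguish

From now on we work in the Gaussian design. The *transcript* consists of the seed, the messages and the data on machine 1.

**Lemma 3.** *For each one-round protocol of cost at most $B$ there is a $q\times q$ matrix $J\succeq0$, with $\operatorname{tr}J\le C(1+B)$, that has the following property.*

*Let $\gamma,\ell\ge1$, and let $K$ exceed a constant depending only on $\gamma$. Fix a vector $\delta_0$ and a matrix $A$. Let $\xi$ be a standard normal vector. Let $\nu$ be an independent random vector with finitely many values, and let $\nu'$ be an independent copy of $\nu$. Suppose that*
$$\|\nu\|^2\le\gamma\ell,\qquad P(\nu^{\mathrm T}\nu'\ne0)\le2^{-\ell},\qquad\max(\|\delta_0\|,\|A\|_F,\|A\nu\|)\le K^{1/8}.$$
*Then the laws of the transcript under $\delta=\delta_0+A\xi$ and under $\delta=\delta_0+A(\xi+\nu)$ are within total variation distance*
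$$C\Big\{\frac\gamma\ell\,E(\nu^{\mathrm T}A^{\mathrm T}JA\nu)+e^{-\ell/16}\Big\}.$$
*The constants $C$ are absolute.*

*Proof.* Fix the seed until the last step. Let $Y_1$ be the data on machine 1, and let $Y_k$ be the message of machine $k\ge2$. Let $Z_k$ be the auxiliary columns of $H_k$. For $\delta,u\in\mathbb R^q$ and $z\in\mathbb C$, define
$$S_k^\delta=\frac{u^{\mathrm T}Z_k^{\mathrm T}(y_k-Z_k\delta/\sqrt N)}{\sqrt N},\qquad \mathcal L_k(z)=\exp\Big(zS_k^\delta-\frac{z^2\|Z_ku\|^2}{2N}\Big).$$
For real $z$, $\mathcal L_k(z)$ is the likelihood ratio of $\delta+zu$ to $\delta$ on machine $k$. Put
$$\mathcal I_k(\delta,u)=E_\delta\{E_\delta(S_k^\delta\mid Y_k)\}^2\le\|u\|^2/K .$$
Then $\mathcal I_k(0,u)=u^{\mathrm T}J_ku/K$, where $J_k$ is the second moment matrix of $E_0(n^{-1/2}Z_k^{\mathrm T}y_k\mid Y_k)$. Let $\bar J=K^{-1}\sum_{k\ge2}J_k$, and let $J$ be its mean over the seed.

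*Step 1: the trace.* This is the argument of Barnes et al. (2020), adapted to the free real number. At $\delta=0$ and given $H_k$, the vector $y_k$ is standard normal, and the free number is a linear function of it. The component $y^\perp$ orthogonal to that function is independent of the free number.

Given $H_k$ and the free number, suppose a word has probability $p'$. Jensen's inequality for the Gaussian moment generating function gives
$$\|E(y^\perp\mid\text{word})\|^2\le2\log(1/p').$$
The entropy of a prefix-free word is at most its mean length. Therefore
$$E_0\big\{\|E_0(y_k\mid H_k,Y_k)\|^2\,\big|\,H_k\big\}\le1+2E_0(\text{length}\mid H_k).$$

Since $q\le n$, we have $P(\|Z_k\|>3\sqrt n)\le e^{-n/2}$ (Davidson and Szarek, 2001, Theorem II.13). Splitting according to this event gives
$$\operatorname{tr}J_k\le9\{1+2E_0(\text{length})\}+E\big(n^{-1}\|Z_k\|_F^2\,1\{\|Z_k\|>3\sqrt n\}\big).$$
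The last term is bounded by Cauchy–Schwarz. Hence $\operatorname{tr}J\le C(1+B)$.

*Step 2: growth in $z$.* Put $x=|z|^2\|u\|^2/K$ and suppose $x\le1/4$. Integrating first over $y_k$ and then over $Z_k$ gives
$$E_\delta|\mathcal L_k(z)|^2=(1-2x/n)^{-n/2},$$
$$E_\delta|\mathcal L_k(z)-1-zS_k^\delta|^2=(1-2x/n)^{-n/2}-1-x\le Cx^2 .$$
Since $E_\delta\mathcal L_k(z)=1$, it follows that
$$E_\delta|E_\delta\{\mathcal L_k(z)\mid Y_k\}|^2\le1+2|z|^2\mathcal I_k(\delta,u)+Cx^2 .$$
Let $\mathcal B$ be an event determined by $(Y_1,\dots,Y_K)$. The function $z\mapsto P_{\delta+zu}(\mathcal B)$ extends holomorphically to the disc $x<1/4$, as $E_\delta\{1_{\mathcal B}\prod_k\mathcal L_k(z)\}$. By independence of the machines,
$$|P_{\delta+zu}(\mathcal B)|\le\exp\Big\{|z|^2\sum_k\mathcal I_k(\delta,u)+CKx^2\Big\}.\tag{S.6}$$

*Step 3: dependence on $\delta$.* We claim that
$$\mathcal I_k(\delta,u)\le\mathcal I_k(0,u)+C\|u\|^2\|\delta\|K^{-3/2}.\tag{S.7}$$
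This is trivial if $\|\delta\|^2>K/4$. Otherwise, put $f=E_\delta(S_k^\delta\mid Y_k)$ and $O=2fS_k^\delta-f^2$. Then $E_\delta O=\mathcal I_k(\delta,u)$ and $E_\delta O^2\le C\|u\|^4/K^2$.

By Step 2, the chi-squared divergence of $P_0$ from $P_\delta$ on one machine is at most $C\|\delta\|^2/K$. Hence
$$|E_\delta O-E_0O|\le C\|u\|^2\|\delta\|K^{-3/2}.$$
The difference $S_k^0-S_k^\delta=u^{\mathrm T}Z_k^{\mathrm T}Z_k\delta/N$ has $L^2$ norm at most $\sqrt3\|u\|\|\delta\|/K$. Thus
$$E_0O\le E_0\{E_0(S_k^\delta\mid Y_k)\}^2\le\big\{\mathcal I_k(0,u)^{1/2}+\sqrt3\|u\|\|\delta\|/K\big\}^2,$$
which proves (S.7).

*Step 4: three circles.* Let $\mathcal A=\{\nu:\nu^{\mathrm T}A^{\mathrm T}\bar JA\nu\le\ell/(48\gamma)\}$. For real $z$, define
$$F(z)=E\big[1_{\mathcal A}(\nu)\{P_{\delta_0+A(\xi+z\nu)}(\mathcal B)-P_{\delta_0+A\xi}(\mathcal B)\}\big].$$
A Gaussian change of measure gives
$$F(z)=E\big[P_{\delta_0+A\xi}(\mathcal B)\,1_{\mathcal A}(\nu)\big(e^{z\nu^{\mathrm T}\xi-z^2\|\nu\|^2/2}-1\big)\big],$$
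so $F$ extends to an entire function. On the circle $|z|^2=1/(6\gamma)$, Cauchy–Schwarz in $\xi$ gives
$$|F(z)|^2\le E\big[1_{\mathcal A}(\nu)1_{\mathcal A}(\nu')\big(e^{|z|^2\nu^{\mathrm T}\nu'}-1\big)\big]\le2^{-\ell}e^{\ell/6}\le e^{-\ell/2}.$$

By the identity theorem, $F$ also equals the corresponding average of the extensions in Step 2 on the disc $|z|<K^{3/8}/2$. On the circle $|z|^2=6\gamma$, apply (S.6) and (S.7) with $u=A\nu$ and $\delta=\delta_0+A\xi$. Using $\mathcal I_1\le K^{-3/4}$, we obtain for large $K$
$$|F(z)|\le1+Ce^{\ell/8}E\exp\big(C\gamma K^{-1/4}\|\delta_0+A\xi\|\big)\le Ce^{\ell/8}.$$
The last step uses $\|\delta_0\|,\|A\|_F\le K^{1/8}$ and $E\exp\{\|A\xi\|^2/(4\|A\|_F^2)\}\le\sqrt2$.

The two radii have geometric mean 1. Hadamard's three-circles theorem therefore gives
$$|F(1)|\le\big(e^{-\ell/4}\cdot Ce^{\ell/8}\big)^{1/2}\le Ce^{-\ell/16}.$$
The two mixture probabilities of $\mathcal B$ differ by at most $|F(1)|+P(\nu\notin\mathcal A)$. Bound the last term by Markov's inequality, take the supremum over $\mathcal B$, and average over the seed. ∎

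### S4. The limit $\Lambda$ in special configurations

Let $\mathcal S_m\subseteq\{1,\dots,q\}$ index the auxiliary covariates of model $m$, and let $\zeta_1,\dots,\zeta_q$ now denote the auxiliary coordinates of $\zeta$. Put
$$t_m=\frac{|\mathcal S_m|}q,\qquad W_m=\frac1{\sqrt q}\sum_{l\in\mathcal S_m}\zeta_l,\qquad X_m=W_m+\frac1{\sqrt q}\sum_{l\in\mathcal S_m}\delta_l .$$
Then $b_m=X_m-X_M$ and $V_{ml}=|\mathcal S_m\cap\mathcal S_l|/q$. Moreover $\Lambda=W_M+s$, where $s=b^{\mathrm T}w^*$ and $|s|\le1$. For $0\le t\le1/2$, define
$$\psi_t(y)=\frac{(1-t)y_+}{1-t+y_+^2}.$$
This function is 1-Lipschitz and takes values in $[0,1/2]$.

**Lemma 4.** *Let $0<\eta\le1/4$ and $0\le t\le1/2$. Suppose that the models are partitioned into three classes:*

- *Large models include $M$ and satisfy $X_m\le X_M+\eta$. Any two of them, equal or not, have $V_{ml}\ge1-\eta$.*
- *Low models satisfy $X_m\le X_M-1/\eta$. There is at least one.*
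- *Middle models, if there are any, have $X_m$ maximized at a model $m_*$ with $t_{m_*}\le t+\eta$.*

*Suppose also that $V_{ml}\ge t-\eta$ whenever neither model is low. If there is no middle model, then $s^2\le5\eta$. Otherwise, with $y=X_M-X_{m_*}$,*
$$\{s+\psi_t(y)\}^2\le C\eta(1+|y|).$$

*Proof.* Let $\omega$ and $\omega'$ be the weights that $w^*$ gives to the large and low classes.

Without middle models, $-1\le s\le\eta-\omega'/\eta$, so $\omega'\le2\eta$. The minimum of the criterion is at most 1. Hence $s^2\le1-(1-\omega')^2(1-\eta)\le5\eta$.

Otherwise, put $\bar\eta=\eta(1+|y|)$. We may assume $\bar\eta\le1$, since the claim is trivial if not. We have
$$-1\le s\le\eta-(1-\omega-\omega')y-\omega'/\eta,$$
so $\omega'\le2\bar\eta$. If $y\ge0$, then $y\le1/\eta$ gives $s\le\eta-(1-\omega)y$. Thus, for either sign of $y$,
$$s^2\ge(1-\omega)^2y_+^2-3\eta .$$
Also
$$w^{*\mathrm T}Vw^*\ge(1-\omega')^2(t-\eta)+(1-t)\omega^2\ge t+(1-t)\omega^2-C\bar\eta .$$
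The minimum of the criterion is therefore at least $\varrho-C\bar\eta$, where
$$\varrho=\min_\omega\{t+(1-t)\omega^2+(1-\omega)^2y_+^2\}.$$
This minimum is attained at $\omega_0=y_+^2/(1-t+y_+^2)$.

Next we choose a trial vector $w'$. If $y\ge0$, put weight $\omega_0$ on $M$ and the rest on $m_*$. If $y<0$, mix $m_*$ with a low model so that $b^{\mathrm T}w'=0$; the low model then has weight at most $\eta|y|$. In both cases,
$$b^{\mathrm T}w'=-\psi_t(y),\qquad w'^{\mathrm T}\Phi^*w'\le\varrho+C\bar\eta .$$
By optimality of $w^*$,
$$(b^{\mathrm T}w'-s)^2\le(w'-w^*)^{\mathrm T}\Phi^*(w'-w^*)\le w'^{\mathrm T}\Phi^*w'-w^{*\mathrm T}\Phi^*w^*\le C\bar\eta.\qquad∎$$

### S5. Proofs of Theorem 3, Corollary 2 and Theorem 4

We construct two priors, indexed by $\iota\in\{0,1\}$, of the form
$$\delta=\delta_0+\tau q^{-1/2}\mathbf 1+A(\xi+\iota\nu),\qquad|\tau|\le T.\tag{S.8}$$
The term $A\nu$ changes the bias of the best candidate, and the random background $A\xi$ hides this change.

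#### S5.1 Construction for the nested family

Write $W_m=W(t_m)$, where $W$ is a standard Brownian motion. For a function $f$ with $f(0)=0$, define
$$\delta[f]_l=\sqrt q\,\{f(l/q)-f((l-1)/q)\}.$$
The choice $\delta=\delta[f]$ gives $X_m=f(t_m)+W(t_m)$ and $\sqrt N\mu_0=f(1)$.

*Constants.* Fix $T\ge2$ and $\eta\in(0,1/4]$. Choose $\alpha_0\ge4(T+1+1/\eta)$ so large that
$$e^{-\alpha_0}+P\Big(\max_{[0,1]}|W|>\alpha_0/8\Big)\le\eta/4 .$$
Choose $\eta_1\le\eta/4$ so small that, for $|\tau|\le T$, the oscillation of $\tau t+W(t)$ on any given interval of length $4\eta_1$ is at most $\eta$ with probability at least $1-\eta/4$.

Fix $0<\alpha_1\le\alpha_0$ and $0<\alpha_2\le\min(1,\alpha_1)$. Put $\ell=\lfloor\log_2\min(M,K)/24\rfloor$. All statements below hold once $\ell$ is large in terms of these constants.

*Windows.* Let $q_0$ be the largest power of two not exceeding $\eta_1q$, and put $\eta_0=q_0/q\in(\eta_1/2,\eta_1]$. A *window* is an interval $\mathcal T=[t_0,t_0+\eta_0]$, where $t_0=i\eta_0$ for an integer $2\le i\le1/(2\eta_0)-2$. There are at least $1/(4\eta_0)$ windows. Given a window, take $\delta_0=\delta[f_0]$ with
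$$f_0(t)=\alpha_0(t-1+\eta)_+/\eta+(\alpha_0-\alpha_1)\{1-\operatorname{dist}(t,\mathcal T)/\eta_0\}_+ .$$

*The matrix $A$.* Let $I$ range over the dyadic subintervals of $\mathcal T$ of length $\eta_02^{-j}$, for the $\ell$ levels $\ell+2\le j\le2\ell+1$. Let $\mathsf h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $\phi_I$ be $\mathsf h_I$ times a symmetric tent of height one on each half.

All knots are multiples of $\eta_02^{-2\ell-3}$, and hence of $1/q$. The derivative $\phi_I'$ takes the values $(4/|I|)(1,-1,-1,1)$ on the quarters of $I$. So the vectors $\delta[\phi_I]$ are orthogonal, with squared norms $16/|I|$. Let $A$ have columns $(\alpha_2/\ell)\delta[\phi_I]$.

*The vector $\nu$.* Let $U$ be uniform on $\mathcal T$, and put
$$G=\sum_I\mathsf h_I(U)\phi_I,\qquad \bar G=\max_tG(t)\le\ell .$$
Since $G(U)=\sum_I|\phi_I(U)|$ has mean $\ell/2$, we have $P(\bar G\ge\ell/4)\ge1/3$. Condition $U$ on this event, and set
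$$\nu_I=\frac{\alpha_1\ell}{\alpha_2\bar G}\,\mathsf h_I(U).$$
Then $A\nu=\delta[\alpha_1G/\bar G]$, and the function $\alpha_1G/\bar G$ has maximum $\alpha_1$.

*Indistinguishability.* We have $\|\nu\|^2\le\gamma\ell$ with $\gamma=16\alpha_1^2/\alpha_2^2$. The product $\nu^{\mathrm T}\nu'$ vanishes unless $U$ and its independent copy lie in the same interval of level $\ell+2$. This has probability at most $3\cdot2^{-\ell-2}$. The three norms in Lemma 3, with $\delta_0+\tau q^{-1/2}\mathbf 1$ in place of $\delta_0$, are $O(4^\ell\sqrt\ell)$. They are thus at most $8^\ell\le K^{1/8}$.

Before conditioning, the variables $\mathsf h_I(U)$ are orthogonal, with second moments $|I|/\eta_0$. Hence
$$E(\nu\nu^{\mathrm T})\preceq3\gamma\operatorname{diag}(|I|/\eta_0),\qquad \|E(A\nu\nu^{\mathrm T}A^{\mathrm T})\|\le\frac{768\,\alpha_1^2}{\eta_0\ell^2}.$$
The vector $A\nu$ is supported on the coordinates $l$ with $l/q\in(t_0,t_0+\eta_0]$. Let $J_{\mathcal T}$ be the corresponding principal submatrix of $J$. By Lemma 3, the total variation distance between the two transcript laws satisfies
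$$\mathrm{TV}\le C\Big(\frac{\gamma\alpha_1^2\operatorname{tr}J_{\mathcal T}}{\eta_0\ell^3}+e^{-\ell/16}\Big),\tag{S.9}$$
with $C$ absolute.

*The configuration.* The prior (S.8) is $\delta[f]$ with
$$f(t)=f_0(t)+\tau t+\Xi(t)+\iota\alpha_1G(t)/\bar G,\qquad\Xi=\frac{\alpha_2}\ell\sum_I\xi_I\phi_I .$$
In particular, $\sqrt N\mu_0=\alpha_0+\tau$. With probability at least $1-\eta$, the following four events all occur:

1. $\max|W|\le\alpha_0/8$.
2. The oscillation of $\tau t+W(t)$ on $[t_0-2\eta_0,t_0+2\eta_0]$ is at most $\eta$.
3. $X_m\le X_M+\eta$ whenever $t_m>1-\eta$.
4. $\max|\Xi|\le2\alpha_2$.

For the third event, $f$ has slope at least $\alpha_0/\eta-T$ on $[1-\eta,1]$. The Brownian crossing probability is therefore at most $e^{-2\eta(\alpha_0/\eta-T)}\le e^{-\alpha_0}$. For the fourth, $\operatorname{var}\Xi(t)\le\alpha_2^2/\ell$. A union bound over the knots gives failure probability at most $2(2^{2\ell+3}+1)e^{-2\ell}$, which tends to zero.

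On these events, $f$ has Lipschitz constant $O(4^\ell)$, which is at most $8^\ell$. Hence $\|\delta\|\le8^\ell$ and $\|\delta\|_\infty\le8^\ell/\sqrt q$, so $\delta\in\Theta$.

Call a model large if $t_m>1-\eta$, middle if $t_m\in[t_0-\eta_0,t_0+2\eta_0]$, and low otherwise. The model with $t_m=0$ is low. Every low model has $X_m\le T+\alpha_0/8$, while $X_M\ge7\alpha_0/8-T$. So Lemma 4 applies with $t=t_0$, and
$$\big|X_{m_*}-\{\alpha_0-(1-\iota)\alpha_1+\tau t_0+W(t_0)\}\big|\le2\alpha_2+\eta.\tag{S.10}$$
If $\alpha_1=\alpha_0$ and $\iota=0$, the middle models have $X_m\le T+2+\alpha_0/8$. They can then be counted as low.

#### S5.2 Proof of Theorem 3(a) and Corollary 2

Take $T=2$, $\tau=0$ and $\alpha_1\le1$. Different windows use disjoint coordinates. We may therefore choose a window with $\operatorname{tr}J_{\mathcal T}\le4\eta_0\operatorname{tr}J$.

Put $y_0=W(1)-W(t_0)$ and
$$\Lambda_\iota=W(1)-\psi_{t_0}\{y_0+(1-\iota)\alpha_1\}.$$
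By Lemma 4 and (S.10), under prior $\iota$,
$$E|\Lambda-\Lambda_\iota|\le2\alpha_2+C\sqrt\eta,\tag{S.11}$$
with $C$ absolute.

The function $x\mapsto E\psi_{t_0}(y_0+x)$ has derivative $E\{y_0\psi_{t_0}(y_0)\}/(1-t_0)$ at zero. This derivative is bounded below by a positive constant for $t_0\in[0,1/2]$. The second derivative is uniformly bounded. So there is an absolute constant $c_*\in(0,1]$ such that
$$E\Lambda_1-E\Lambda_0\ge4c_*\alpha_1$$
for all sufficiently small $\alpha_1$.

Choose $R\ge1$ with $P(|W(1)|>R-1)\le c_*$, and let $g_R$ be the projection onto $[-R,R]$. Since $|\Lambda_1-\Lambda_0|\le\alpha_1$,
$$Eg_R(\Lambda_1)-Eg_R(\Lambda_0)\ge3c_*\alpha_1 .$$

Set $\alpha_2=c_*\alpha_1/4$, so that $\gamma$ is an absolute constant. By (S.9),
$$\mathrm{TV}\le C\alpha_1^2(1+B)/\ell^3+Ce^{-\ell/16}.$$
Given $C_0$, first choose $\alpha_1$ so small that $2R\cdot\mathrm{TV}\le c_*\alpha_1/2$ for large $\ell$. This is possible because the first term is quadratic in $\alpha_1$. Then choose $\eta$ so small that both $2R\eta$ and the term $C\sqrt\eta$ in (S.11) are at most $c_*\alpha_1/4$.

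The means of $g_R(\Lambda)$ under the two priors now differ by at least $3c_*\alpha_1/2$. The error $\sqrt N(\hat\mu-\mu_0)=\sqrt N\hat\mu-\alpha_0$ is the same function of the transcript under both priors. Its $g_R$-means therefore differ by at most $c_*\alpha_1/2$.

Under one of the priors, the mean of
$$\big|E_\delta g_R\{\sqrt N(\hat\mu-\mu_0)\}-E_\delta g_R(\Lambda)\big|$$
is thus at least $c_*\alpha_1/2$. Parameters outside $\Theta$ contribute at most $2R\eta\le c_*\alpha_1/4$. This proves part (a), with $c=c_*\alpha_1/(4R)$.

In Corollary 2, $\log\min(M,K)$ is of order $\log M$. Necessity follows by applying part (a) along any subsequence on which $B_N/\log^3M$ is bounded. Sufficiency follows from Theorems 1 and 2, with $\chi=1$, $d=M$ and $B=\lfloor B_N/C\rfloor$. ∎

#### S5.3 Proof of Theorem 3(b)

Take $\alpha_1=\alpha_0$, $\alpha_2=\eta$ and $t_0=2\eta_0$. Suppose the cost is at most $c\log^3\min(M,K)$, with $c$ small in terms of $(T,\eta)$. By (S.9) and (S.10), the priors (S.8) have three properties for each $|\tau|\le T$:

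- (P1) $\sqrt N\mu_0=\alpha_0+\tau$.
- (P2) $\mathrm{TV}\le\eta$.
- (P3) With probability at least $1-\eta$, we have $\delta\in\Theta$ and Lemma 4 applies with $t=0$. If $\iota=0$, there is no middle model. If $\iota=1$, then $|X_{m_*}-\alpha_0|\le4\eta$.

We show that (P1) to (P3) imply (4.1) with right side $\eta$, for suitable absolute constants $T$ and $\eta$.

For $W_M\sim\mathcal N(0,1)$, put
$$r(\tau)=E\{W_M-\psi_0(\tau+W_M)\}^2 .$$
This function is continuous. Also $r(0)<1$, since $0<\psi_0(y)<y$ for $y>0$. Hence
$$c_{**}=\int_{-1}^1\{1-r(\tau)\}_+\,d\tau>0 .$$
By (P3) and Lemma 4, the prior mean of $\Lambda^2$ is at most $1+CT\sqrt\eta$ when $\iota=0$. It is at most $r(\tau)+CT\sqrt\eta$ when $\iota=1$.

Suppose that $NE(\hat\mu-\mu_0)^2\le E\Lambda^2+\eta$ throughout $\Theta$. Let $\hat\tau$ be the projection of $\sqrt N\hat\mu-\alpha_0$ onto $[-T,T]$. Let $\mathcal R_\iota(\tau)$ be the mean of $(\hat\tau-\tau)^2$ under prior $\iota$.

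Projection does not increase the loss, and the projected loss is at most $4T^2$. Parameters outside $\Theta$ therefore contribute at most $4T^2\eta$. By (P2), we also have $\mathcal R_0\le\mathcal R_1+4T^2\eta$. Together these give
$$\mathcal R_0(\tau)\le\min\{1,r(\tau)\}+CT^2\sqrt\eta,\qquad|\tau|\le T,$$
with $C$ absolute.

Give $\tau$ the density $T^{-1}\cos^2\{\pi\tau/(2T)\}$ on $[-T,T]$. It has Fisher information $\pi^2/T^2$ and is at least $1/(2T)$ on $[-1,1]$. When $\iota=0$ and $\xi$ is given, the entire sample has Fisher information 1 for $\tau$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of these two informations. Consequently,
$$1-\frac{\pi^2}{T^2}\le1-\frac{c_{**}}{2T}+CT^2\sqrt\eta .$$
This is false if $T\ge4\pi^2/c_{**}$ and $\eta$ is small enough. ∎

#### S5.4 Proof of Theorem 4

It suffices to verify (P1) to (P3) for the constants $T$ and $\eta$ just chosen.

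Fix a prime $\mathsf p\ge\max(5,1/\eta)$ so large that $T/\mathsf p+|\mathcal N(0,2/\mathsf p)|\le4\eta$ with probability at least $1-\eta/2$. Let $q=\mathsf p^k$ be the least power of $\mathsf p$ with $q\ge M^3$. Index the auxiliary covariates by $\mathbb F_{\mathsf p}^k$.

Take $\mathcal S_1,\dots,\mathcal S_{M-1}$ to be distinct hyperplanes through the origin; there are enough of them when $M$ is large. Each has $t_m=1/\mathsf p$, and any two intersect in a proportion $1/\mathsf p^2$ of the indices. The vectors
$$\frac{\mathbf 1_{\mathcal S_m}-\mathsf p^{-1}\mathbf 1}{(1-\mathsf p^{-1})\sqrt q},\qquad m<M,$$
are therefore orthogonal to each other and to $\mathbf 1$, with norms at most one. Let them be the columns of $A$.

Put $\alpha_0=10\sqrt{\log M}$ and $\delta_0=\alpha_0q^{-1/2}\mathbf 1$. Let $\nu$ be $(\mathsf p-1)\alpha_0$ times a uniformly chosen coordinate vector, whose index we call $m_*$. Then (P1) holds, $X_M=\alpha_0+\tau+W_M$, and for $m<M$,
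$$X_m=\frac{\alpha_0+\tau+\xi_m}{\mathsf p}+W_m+\iota(1-\mathsf p^{-1})\alpha_01\{m=m_*\}.$$

Each $\xi_m/\mathsf p+W_m$ is centered normal with variance at most $2/\mathsf p$. With probability tending to one, all these variables are at most $2\sqrt{\log M}$. Every model $m<M$, except $m_*$ when $\iota=1$, then has $X_m\le\alpha_0/2$. With probability tending to one, these models are therefore low.

When $\iota=1$, the choice of $\mathsf p$ gives $|X_{m_*}-\alpha_0|\le4\eta$ with probability at least $1-\eta/2$. Moreover $\|\delta\|^2=O_p(M)$ and $\|\delta\|_\infty=O_p(M/\sqrt q)=o_p(1)$. This proves (P3), with $M$ as the only large model.

Finally, take $\ell=\lfloor\log_2(M-1)\rfloor$. Then $\|\nu\|^2\le\gamma\ell$ for an absolute constant $\gamma$, and $P(\nu^{\mathrm T}\nu'\ne0)=1/(M-1)\le2^{-\ell}$. The three norms in Lemma 3 are $O(\sqrt M)$, so they are at most $K^{1/8}$ for large $M$. Since $\|E(A\nu\nu^{\mathrm T}A^{\mathrm T})\|\le C\ell/M$, Lemma 3 gives
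$$\mathrm{TV}\le C(1+B)/M+o(1).$$
Thus (P2) holds when $B\le cM$ with $c$ small and $M$ large. ∎

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58:137–147.

Bairaktari, K., Dahl, M. E., and Larsen, K. G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178:827–860.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC*.

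Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3).

Charkhi, A., Claeskens, G., and Hansen, B. E. (2016). Minimum mean squared error model averaging in likelihood models. *Statistica Sinica*, 26:809–840.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association*, 98:900–916.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. *The Annals of Statistics*, 49:918–943.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. In *Proceedings of STOC*.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21:194–203.

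Gilbert, A. C., Kotidis, Y., Muthukrishnan, S., and Strauss, M. J. (2002). How to summarize the universe: Dynamic maintenance of quantiles. In *Proceedings of VLDB*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association*, 98:879–899.

Jordan, M. I., Lee, J. D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114:668–681.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics*, 186:142–159.

Mayekar, P., Suresh, A. T., and Tyagi, H. (2021). Wyner–Ziv estimators: Efficient distributed mean estimation with side-information. In *Proceedings of AISTATS*.

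Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of COLT*.

Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. In *Proceedings of ICML*.

Suresh, A. T., Yu, F. X., Kumar, S., and McMahan, H. B. (2017). Distributed mean estimation with limited communication. In *Proceedings of ICML*.

Szabó, B., Vuursteen, L., and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *The Annals of Statistics*, 51:909–934.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xia, X., He, S., and Pang, N. (2025). Communication-efficient model averaging prediction for massive data with asymptotic optimality. *Statistical Papers*, 66(2):1–45.

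Yin, S.-Y. (2026). Focused weighted-average least squares estimator. arXiv:2603.03008.

Zhang, H., Liu, Z., and Zou, G. (2023). Least squares model averaging for distributed data. *Journal of Machine Learning Research*, 24(215):1–59.

Zhang, Y., Chen, X., and Xing, Y. (in press). Distributed focused information criterion and focused frequentist model averaging for massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0060.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363.
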